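# Sparse Cholesky factors with an unknown ordering: the ordering is hard to find, and is not needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian vector of size $p$ whose precision matrix has a Cholesky factor with a bounded number of non-zero entries per row, in some unknown ordering of the variables. We prove that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time procedure can find an ordering in which even $cp^2$ entries give a useful approximation. This holds with polynomially many observations and a polynomial condition number, and the gap between $O(p)$ and $cp^2$ is the largest possible. The same construction shows that it is hard to approximate a binary Bayesian network of size $O(p)$ by one of size $2^{cp}$. In contrast, a convex program satisfies a Kullback oracle inequality over all orderings at once, without any assumption on the covariance. Its risk per variable goes to zero as soon as $n/\log p$ goes to infinity.

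**AMS 2000 subject classifications:** Primary 62H12; secondary 68Q17, 62J05.

**Keywords and phrases:** Covariance matrix, Cholesky decomposition, directed graphical models, sparsest permutation, hardness of approximation, oracle inequality.

## 1. Introduction

When the components of a Gaussian vector are ordered, its precision matrix can be estimated through $p$ regressions, one for each row of the Cholesky factor. Verzelen [22] selects the non-zero entries of these rows by penalized likelihood. His procedure, ChoSelect, satisfies an oracle inequality for the Kullback loss. It achieves the minimax rate $kp[1+\log(p/k)]/n$ when each row has at most $k$ off-diagonal entries, and for fixed $k$ it runs in polynomial time. The technical appendix [23] shows by simulation that much of the sparsity is lost when the variables are permuted. This raises two questions. Can a good ordering be computed from the data? If not, can one exploit a sparse Cholesky factor without knowing its ordering?

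The first question is the problem of learning a directed graphical model. Searches over all orderings are analyzed by van de Geer and Bühlmann [21] and by Raskutti and Uhler [16], but they take exponential time. Polynomial-time methods are known for $k=1$ [10], under strong faithfulness [15], under equal noise variances [12], and, for discrete data, when the skeleton is known and chordal [4]. A polynomial-time method for general networks of bounded degree is listed as an open problem in [5, Sect. 2.4].

Several exact versions of the problem are NP-hard for discrete data. Chickering [8] and Chickering, Heckerman and Meek [9] treat the search for a network of optimal score. Bhattacharyya et al. [3] treat the search for a network with a prescribed number of parameters, under the promise that one exists. Dasgupta [11] rules out some constant approximation factor for polytrees, and Cao and Sandeep [7] rule out approximation schemes for symbolic fill-in. However, a statistician has no need of the optimal ordering. An ordering with $10k$ or $k\log p$ entries per row would serve almost as well. To our knowledge, no earlier result excludes that such an ordering can always be found quickly.

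Our main result excludes this, and much more. There is a universal integer $k_0$ such that, even when the Cholesky factor has at most $k_0$ off-diagonal entries per row in some ordering, it is hard to find an ordering in which $cp^2$ entries bring the Kullback bias below the order $p\log p$. Every ordering gives a zero bias with $p^2/2$ entries, and the diagonal model has a bias $O(p\log p)$ on the matrices considered. Thus, in the worst case, efficient ordering rules improve on these two trivial solutions by constant factors at most.

The second question has a positive answer. We maximize the likelihood over a convex cone which contains the sparse Cholesky models of all orderings. The resulting estimator performs as well as the best of these models, up to a term of order $p\sqrt{k\log(p)/n}$. For fixed $k$, a logarithmic sample size is therefore enough for an efficient estimator, provided that it is not required to output a triangular factor.

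Section 2 introduces the notations. The hardness results are stated in Section 3, and the convex procedure is studied in Section 4. Section 5 discusses what remains open. The proofs are in Sections 6 and 7.

## 2. Preliminaries

### 2.1. Orderings and models

Let $X\sim\mathcal N(0,\Sigma)$ be a vector of size $p$ with precision matrix $\Omega=\Sigma^{-1}$. The Kullback divergence is
$$\mathcal K(\Omega;\Omega')=\tfrac12\left[\operatorname{tr}(\Sigma\Omega')-\log|\Sigma\Omega'|-p\right].$$

An *ordering* $\pi$ is a total order $\prec$ on $\{1,\dots,p\}$. A *model* compatible with $\pi$ is a family $m=(m_1,\dots,m_p)$ with $m_i\subset\{j:\ j\prec i\}$. It is a directed acyclic graph in which $m_i$ is the set of parents of $i$, and it has $|m|:=\sum_i|m_i|$ edges. A matrix belongs to $m$ if it equals $T^*S^{-1}T$, where $S$ is diagonal and positive, $T[i,i]=1$, and $T[i,j]=0$ for $j\notin m_i\cup\{i\}$.

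Let $\Omega_m$ minimize $\mathcal K(\Omega;\cdot)$ over the model $m$. By the chain rule,
$$2\mathcal K(\Omega;\Omega_m)=\sum_{i=1}^p\log\frac{\operatorname{Var}(X_i|X_{m_i})}{\operatorname{Var}(X_i|X_{\prec i})},\tag{1}$$
and each term is non-negative. We measure the quality of an ordering by the smallest bias that it allows with $d$ edges:
$$b(\Omega,\pi,d):=\min\{\mathcal K(\Omega;\Omega_m):\ m\text{ compatible with }\pi,\ |m|\le d\}.$$

Finally, $\mathcal U(k,p)$ is the set of matrices that belong to a model with $\max_i|m_i|\le k$, for *some* ordering.

### 2.2. Notations

We observe $n$ independent copies of $X$. They form the rows of $\mathbf X$, and $\widehat\Sigma:=\mathbf X^*\mathbf X/n$. The set $\mathcal B_{\rm op}(R)$ contains the symmetric matrices with eigenvalues in $[1/R,R]$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $l_2$ and $l_1$ norms of a vector, and $\|\cdot\|_F$ for the Frobenius norm. The letter $L$ stands for universal constants that may change from line to line.

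An *efficient ordering rule* $\widehat\pi$ is a randomized algorithm that reads the observations, rounded to polynomially many binary digits, and returns an ordering in time polynomial in $p$. The assumption $\mathrm{NP}\ne\mathrm{RP}$ says that satisfiability has no randomized polynomial-time algorithm.

## 3. Hardness of choosing an ordering

### 3.1. Main result

**Theorem 3.1.** *There exist universal integers $k_0,\beta_0$ and a universal constant $c>0$ such that the following holds if $\mathrm{NP}\neq\mathrm{RP}$. Let $\beta\ge\beta_0$ be an integer, and let $\widehat\pi$ be an efficient ordering rule based on at most $p^\beta$ observations. Then, for infinitely many $p$, there exists $\Omega\in\mathcal U(k_0,p)\cap\mathcal B_{\rm op}(p^{5\beta})$ such that*
$$\mathbb P_\Omega\left[b(\Omega,\widehat\pi,cp^2)\ge c\beta\,p\log p\right]\ge1/2.$$

If an estimator belongs to a model $m$, its loss is at least $\mathcal K(\Omega;\Omega_m)$. This gives the following consequence.

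**Corollary 3.2.** *Assume that $\mathrm{NP}\ne\mathrm{RP}$ and $\beta\ge\beta_0$. Consider a polynomial-time estimator $\widetilde\Omega$ that uses at most $p^\beta$ observations and outputs an ordering together with a Cholesky factor having at most $cp^2$ non-zero off-diagonal entries. For infinitely many $p$,*
$$\sup_{\Omega\in\mathcal U(k_0,p)\cap\mathcal B_{\rm op}(p^{5\beta})}\mathbb E\big[\mathcal K(\Omega;\widetilde\Omega)\big]\ge\frac{c\beta}{2}\,p\log p.$$

**Remark 3.1.** The model is well specified, and there are no hidden variables. The rule is not asked to recover the true graph. It fails even though the edges and their coefficients are afterwards chosen by an oracle that knows $\Omega$.

**Remark 3.2.** Both thresholds are optimal up to constants. Indeed, $b(\Omega,\pi,p^2/2)=0$ for every $\pi$, and (1) gives $b(\Omega,\pi,0)\le5\beta p\log p$ on $\mathcal B_{\rm op}(p^{5\beta})$.

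**Remark 3.3.** When $n\le cp$, the corollary covers every polynomial-time method that chooses an ordering and then regresses each variable on at most $n$ predecessors. In particular, no efficient preliminary ordering step can extend the guarantees of ChoSelect to $\mathcal U(k_0,p)$.

### 3.2. Binary Bayesian networks

For a distribution $P$ on $\{0,1\}^p$, let $b(P,\pi,d)$ be the smallest Kullback divergence from $P$ to a Bayesian network that is compatible with $\pi$ and has at most $d$ edges.

**Theorem 3.3.** *Let $k_0$ and $c$ be as in Theorem 3.1, and assume that $\mathrm{NP}\ne\mathrm{RP}$. For any efficient ordering rule $\widehat\pi$ and infinitely many $p$, there exists a Bayesian network $P$ on $\{0,1\}^p$ with at most $k_0$ parents per node such that*
$$\mathbb P_P\left[b(P,\widehat\pi,cp^2)\ge cp\right]\ge1/2.$$

**Remark 3.4.** A network with at most $2^{cp}$ parameters has at most $cp$ parents per node. Hence, although $P$ is described exactly by $O(p)$ parameters, one cannot efficiently find a network with $2^{cp}$ parameters within divergence $cp$ of it. In comparison, [9] and [3] give hardness when the output must be as small as the target.

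## 4. Estimation without an ordering

### 4.1. Description of the procedure

Fix $0\le k<p$. Let $\mathcal F_k$ be the closed convex cone of all sums of matrices $uu^*$, where each $u$ has at most $k+1$ non-zero coordinates. These are the matrices of factor width at most $k+1$ in the sense of Boman et al. [6]. Expanding $T^*S^{-1}T$ along the rows of $T$ shows that $\mathcal U(k,p)\subset\mathcal F_k$. We define
$$\widehat\Omega_k:=\arg\min_{\Theta\in\mathcal F_k}\ \operatorname{tr}(\widehat\Sigma\Theta)-\log|\Theta|.\tag{2}$$

If $n\ge k+1$, all principal submatrices of $\widehat\Sigma$ of size $k+1$ are almost surely positive definite. The criterion is then coercive and strictly convex on $\mathcal F_k$, so $\widehat\Omega_k$ is well defined.

**Computational cost.** Problem (2) is a determinant maximization problem with $\binom p{k+1}$ semidefinite blocks of size $k+1$. For fixed $k$, it is a convex program of polynomial size, to which interior point methods apply [20]. The number of blocks is of the same order as the number of regressions computed by ChoSelect for a single ordering.

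### 4.2. Oracle inequality

**Theorem 4.1.** *Set $\Delta:=(k+1)\log[ep/(k+1)]$ and assume that $n\ge64\Delta$. For any positive definite matrix $\Omega$,*
$$\mathbb E\big[\mathcal K(\Omega;\widehat\Omega_k)\big]\le\inf_{\Omega'\in\mathcal U(k,p)}\mathcal K(\Omega;\Omega')+Lp\sqrt{\frac\Delta n}.\tag{3}$$

**Remark 4.1.** The leading constant is one, and the infimum runs over all orderings. Nothing is assumed about eigenvalues, faithfulness, noise variances or numbers of children. The proof adapts to $\mathcal F_k$ the approach of Soloff, Guntuboyina and Jordan [19] for precision matrices with non-positive off-diagonal entries.

**Remark 4.2.** For fixed $k$, the risk on $\mathcal U(k,p)$ is $o(p)$ as soon as $n/\log p\to\infty$. By [23, Prop. 3.6], this condition is necessary even when the ordering is known.

**Remark 4.3.** The proof also gives (3) for the maximum likelihood estimator over $\mathcal U(k,p)$ itself, which can be computed in time $2^pp^{O(k)}$ by dynamic programming [18]. Thus $O(\log p)$ observations suffice to find an ordering with bias $O(p)$ in exponential time. The obstruction in Theorem 3.1 is purely computational.

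**Remark 4.4.** Let $0<\epsilon<1/2$. By the theorem of Batson, Spielman and Srivastava [1], one can efficiently keep and reweight $O(p/\epsilon^2)$ of the rank-one terms of $\widehat\Omega_k$ so that their sum lies between $(1-\epsilon)\widehat\Omega_k$ and $\widehat\Omega_k$. This increases the loss by at most $\epsilon p$. We obtain an estimator $Q^*Q$, where the rectangular matrix $Q$ has $O((k+1)p/\epsilon^2)$ non-zero entries. The hardness therefore comes from requiring the sparse factor to be triangular.

## 5. Discussion

Three questions remain open.

- Our integer $k_0$ is large. The case $k=1$ is tractable [10], and we do not know whether hardness starts at $k=2$.
- Our hard matrices have a polynomial condition number. We do not know how slowly it may be allowed to grow.
- The remainder in (3) is larger than the rate $p\Delta/n$ available with a known ordering. We do not know whether an efficient estimator with unrestricted output attains that rate on the whole of $\mathcal U(k,p)$.

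## 6. Proofs of the hardness results

We encode a Boolean formula in a covariance matrix. Each clause carries an unobserved value, which can be read from the data together with any one of its literals. The two literals of each Boolean variable differ by a sum of many clause values. A satisfying assignment gives a good ordering: reveal the true literals, read all the clause values, then deduce the false literals.

If too many literals are revealed before the clauses are read, the unread values become linearly constrained. An expansion argument shows that sparse regressions cannot detect most of these constraints. A related obstruction to triangular form is familiar from the encoding of low-density parity-check codes [17].

### 6.1. Construction

We use the following form of the PCP theorem, due to Feige [14, Sect. 2.1]. Consider formulas in conjunctive normal form with $N$ variables, three literals per clause, and five occurrences of each variable. For some universal $\gamma_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the $5N/3$ clauses. We call the latter formulas *far from satisfiable*.

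Throughout, $N$ is larger than a universal constant, since smaller instances can be solved exhaustively.

**Covers.** We append the $N$ clauses $\{x_i,\bar x_i\}$. There are now $M=8N/3$ clauses, and each literal lies in at most six of them. A *cover* is a set of literals that meets every clause. Set $\gamma:=\gamma_0/3$. We claim that
$$\text{a formula that is far from satisfiable has no cover of size less than }(1+\gamma)N.\tag{4}$$
Indeed, a cover of size $N+h$ contains both literals of $h$ variables and one literal of each other variable. Deleting $h$ literals yields an assignment that violates at most $5h$ clauses, so $5h\ge5\gamma_0N/3$.

**The graph.** Let $\mathcal G$ be the graph whose vertices are a root, the $2N$ literals and the $M$ clauses. Each literal $\ell$ is joined to the root by an edge, also denoted $\ell$. It is joined to each clause $j\ni\ell$ by a *clause edge*, denoted $j\ell$. There are $p:=9N$ edges, and they index the coordinates of $X$. The graph $\mathcal G_0$ obtained by deleting the root has fewer than $5N$ vertices and degree at most six.

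**Pointers.** We fix
$$r:=\lceil\gamma N/4\rceil,\qquad B:=\lceil40/\gamma\rceil,\qquad D:=\lceil10^5/\gamma^2\rceil,\qquad k_0:=2D+1.$$
Each index $i\in\{1,\dots,N\}$ receives $D$ *pointers* to clauses, all drawn independently and uniformly. Let $H[i,j]$ be the number of pointers from $i$ to the clause $j$.

**Lemma 6.1.** *There is a universal $\delta\in(0,1)$ such that both of the following properties hold with probability at least $0.9$.*

*(P1) Any set of at least $r/20$ indices has a pointer into any set of at least $r/20$ clauses.*

*(P2) For any set $Y$ of at most $\delta N$ indices, one can discard at most $2|Y|$ of its pointers so that the targets of the others are pairwise at distance larger than $B$ in $\mathcal G_0$.*

The proof is in Section 6.6. We take $c:=\delta\gamma/2592$ and $\beta_0:=\lceil180/\gamma\rceil$.

**The Gaussian vector.** Let $\lambda:=p^\beta$, and let $z_i,\xi_i,w_j,\zeta_{j\ell}$ be independent standard normal variables. We attach to the vertices of $\mathcal G_0$ the values
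$$\phi(j):=w_j,\qquad\phi(x_i):=\lambda z_i,\qquad\phi(\bar x_i):=\lambda z_i+(Hw)_i+\xi_i/\lambda,$$
and we define
$$X_\ell:=\phi(\ell),\qquad X_{j\ell}:=\phi(j)-\phi(\ell)+\zeta_{j\ell}/\lambda^2.\tag{5}$$
Given $w$, the map $(z,\xi,\zeta)\mapsto X$ is invertible, so the covariance $\Sigma$ of $X$ is non-singular. In the rest of Section 6, $\Omega$ denotes its inverse. Observe that one can sample $X$ without knowing whether the formula is satisfiable.

**Decoding an ordering.** Given an ordering $\pi$, start from the empty graph on the vertices of $\mathcal G$ and insert the edges in the order $\pi$. Call a connected component *floating* if it does not contain the root. The number of floating components goes from $2N+M$ to zero, and it decreases by at most one at each step.

Let $U$ be the set of edges present when this number first equals $N-r$. From now on, components are those of the graph with edge set $U$. Let $q(\pi)$ be the number of floating components that contain a clause. This number is computable in polynomial time.

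### 6.2. Proof of Theorem 3.1

The proof rests on two propositions.

**Proposition 6.2.** *If the formula is satisfiable, then for any choice of pointers there exists $\Omega^\circ\in\mathcal U(k_0,p)\cap\mathcal B_{\rm op}(p^{5\beta})$, with inverse $\Sigma^\circ$, such that*
$$\mathcal K(\Omega;\Omega^\circ)\le Lp^2/\lambda^2\qquad\text{and}\qquad\tfrac12\Sigma^\circ\preceq\Sigma\preceq\tfrac32\Sigma^\circ.$$

**Proposition 6.3.** *Assume (P1) and (P2). Any ordering $\pi$ with $q(\pi)>r$ satisfies*
$$b(\Omega,\pi,cp^2)\ge\frac{\gamma\beta}{72}\,p\log p.$$

Suppose that the conclusion of the theorem fails for some efficient rule $\widehat\pi$. Then, for all large $p$ and all targets in $\mathcal U(k_0,p)\cap\mathcal B_{\rm op}(p^{5\beta})$, the rule achieves a bias smaller than $c\beta p\log p$ with probability larger than $1/2$.

Given a formula, we draw the pointers, sample $n=p^\beta$ copies of (5), run $\widehat\pi$, and accept if $q(\widehat\pi)\le r$. The rounded observations can be generated in polynomial time up to a total variation error $o(1)$.

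*Case 1: the formula is far from satisfiable.* Let $\pi$ be any ordering and write $q=q(\pi)$. A floating component without a clause is an isolated literal. Hence there are $N-r-q$ isolated literals and $N+r+q$ non-isolated ones. The latter meet every non-isolated clause, and at most $q$ clauses are isolated. There is thus a cover of size at most $N+r+2q$. If $q\le r$, this size is at most $N+3r<(1+\gamma)N$, which contradicts (4). Hence we never accept.

*Case 2: the formula is satisfiable.* Fix pointers satisfying (P1) and (P2). By Pinsker's inequality and Proposition 6.2, our sample is within total variation distance $Lp\sqrt n/\lambda=o(1)$ of an $n$-sample with precision matrix $\Omega^\circ$. Hence, with probability at least $1/2-o(1)$,
$$b(\Omega^\circ,\widehat\pi,cp^2)<c\beta p\log p.$$
Replacing $\Sigma^\circ$ by $\Sigma$ multiplies each ratio in (1) by at most three. On the same event, we get
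$$b(\Omega,\widehat\pi,cp^2)<c\beta p\log p+p<\frac{\gamma\beta}{72}\,p\log p,$$
and Proposition 6.3 forces $q(\widehat\pi)\le r$. By Lemma 6.1, we accept with probability at least $1/3$.

We have solved an NP-hard problem in randomized polynomial time with one-sided error. Thus $\mathrm{NP}=\mathrm{RP}$. ∎

### 6.3. Proof of Proposition 6.2

Fix a satisfying assignment. Let $\ell_i$ and $\ell'_i$ be the true and the false literal of the $i$-th variable. Set $\sigma_i=1$ if $\ell_i=x_i$, and $\sigma_i=-1$ otherwise. In each clause $j$, choose a true literal $\ell(j)$ and write $\zeta^\circ_j:=\zeta_{j\ell(j)}$. We order the edges in four groups and attach a residual to each edge.

1. For the edges $\ell_i$, the residual is
$$X_{\ell_i}/\lambda=z_i+\mathbf 1_{\sigma_i=-1}\left[(Hw)_i/\lambda+\xi_i/\lambda^2\right].$$
2. For the edges $j\ell(j)$, it is
$$W_j:=X_{j\ell(j)}+X_{\ell(j)}=w_j+\zeta^\circ_j/\lambda^2.$$
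3. For the edges $\ell_i'$, it is
$$\lambda\left[X_{\ell_i'}-X_{\ell_i}-\sigma_i(HW)_i\right]=\sigma_i\xi_i-\sigma_i(H\zeta^\circ)_i/\lambda.$$
4. Each clause $j$ has one or two remaining edges $j\ell$. Put
$$V_{j\ell}:=\lambda^2(X_{j\ell}+X_\ell-W_j)=\zeta_{j\ell}-\zeta^\circ_j.$$
The residual of the first remaining edge $j\ell$ is $V_{j\ell}/\sqrt2$. That of the second edge $j\ell'$, if any, is $\sqrt{2/3}\,(V_{j\ell'}-V_{j\ell}/2)$.

Each residual involves its own variable with a non-zero coefficient, and at most $2D+1$ earlier variables. Writing the vector of residuals as $QX$, we obtain $\Omega^\circ:=Q^*Q\in\mathcal U(k_0,p)$.

The variables $z_i$, $w_j$, $\sigma_i\xi_i$ and the residuals of the fourth group form a standard normal vector of size $p$. Each coordinate of $QX$ differs from the corresponding coordinate of this vector by a variable with standard deviation at most $(D+1)/\lambda\le1$. By the Cauchy–Schwarz inequality,
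$$\|Q\Sigma Q^*-I_p\|_F\le3(D+1)p/\lambda\le1/2.$$
This gives the comparison between $\Sigma$ and $\Sigma^\circ$. It also gives the Kullback bound, because $x-1-\log x\le(x-1)^2$ for $x\ge1/2$.

Finally, $\operatorname{tr}\Omega^\circ=\|Q\|_F^2\le Lp\lambda^4$ and $\operatorname{tr}\Sigma^\circ\le2\operatorname{tr}\Sigma\le Lp\lambda^2$. Both are at most $p^{5\beta}$. ∎

### 6.4. Proof of Proposition 6.3

We build a second Gaussian vector $X'$. On the coordinates in $U$, its covariance has a much larger determinant than that of $X$, while its sparse regressions have comparable residual variances.

**Step 1: variance of a linear form.** To $u\in\mathbb R^p$, associate the vertex weights
$$g(j):=\sum_{\ell\in j}u_{j\ell},\qquad g(\ell):=u_\ell-\sum_{j\ni\ell}u_{j\ell},$$
and the vector $y\in\mathbb R^N$ given by $y_i:=g(\bar x_i)$. Every edge is incident to exactly one literal, so $y$ has no more non-zero coordinates than $u$.

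By (5), $u^*X=\sum_vg(v)\phi(v)+\lambda^{-2}\sum u_{j\ell}\zeta_{j\ell}$. Therefore
$$\operatorname{Var}(u^*X)=\lambda^2\sum_i[g(x_i)+y_i]^2+\sum_j[g(j)+(H^*y)_j]^2+\frac{\|y\|^2}{\lambda^2}+\frac1{\lambda^4}\sum_{j\ell}u_{j\ell}^2.\tag{6}$$

We use an elementary fact on flows. If $u$ is supported in $U$, then $g$ sums to zero on each floating component. Conversely, any $g$ with this property comes from some $u$ supported in $U$, which depends linearly on $g$ and satisfies $|u_e|\le\|g\|_1$ for each edge $e$. To see this, take a spanning tree of each component, rooted at the root of $\mathcal G$ when the component contains it. Give each tree edge, with the appropriate sign, the sum of $g$ over the vertices below it.

For a floating component $C$, define the linear form
$$\Lambda_C(y):=\sum_{j\in C}(H^*y)_j+\sum_{i:\,x_i\in C}y_i-\sum_{i:\,\bar x_i\in C}y_i.$$
If $u$ is supported in $U$, the identity $\sum_{v\in C}g(v)=0$ gives
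$$\Lambda_C(y)=\sum_{j\in C}[g(j)+(H^*y)_j]+\sum_{i:\,x_i\in C}[g(x_i)+y_i].\tag{7}$$
Combining (6), (7) and the Cauchy–Schwarz inequality, we get
$$\sum_{C\text{ floating}}|\Lambda_C(y)|\le\sqrt{p\operatorname{Var}(u^*X)}.\tag{8}$$

The next lemma is the only place where the hypothesis $q(\pi)>r$ is used. Its proof is postponed to Section 6.6.

**Lemma 6.4.** *Assume (P1), (P2) and $q(\pi)>r$. There is a set $I\subset\{1,\dots,N\}$ with $|I|\ge N-r/20$ and the following properties.*

*(a) Any $y\in\mathbb R^N$ with at most $\delta N$ non-zero coordinates satisfies $\|y_I\|_1\le\sum_{C\text{ floating}}|\Lambda_C(y)|$.*

*(b) If $y\in\{0,1\}^N$ has at most $\delta N$ non-zero coordinates and $\Lambda_C(y)$ is even for all floating $C$, then $y_I=0$.*

**Step 2: the vector $X'$.** Define $X'$ by (5), after adding a new independent standard normal variable to $\phi(\bar x_i)$ for each $i\in I$. Then
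$$\operatorname{Var}(u^*X')=\operatorname{Var}(u^*X)+\|y_I\|^2.\tag{9}$$
By (6), the covariance $\Sigma'$ of $X'$ satisfies $\Sigma\preceq\Sigma'\preceq2\lambda^2\Sigma$. Consequently, for every edge $e$,
$$d_e:=\log\frac{\operatorname{Var}(X'_e|X'_{\prec e})}{\operatorname{Var}(X_e|X_{\prec e})}\le\log(2\lambda^2).\tag{10}$$

Let $m$ be a model compatible with $\pi$, and let $e\in U$ satisfy $|m_e|+1\le\delta N$. Since $U$ is an initial segment of the ordering, $m_e\subset U$. The residual of the regression of $X_e$ on $X_{m_e}$ is thus a form $u^*X$, where $u$ is supported in $U$ and has at most $\delta N$ non-zero coordinates. By (8), (9) and Lemma 6.4(a), $\operatorname{Var}(u^*X')\le(1+p)\operatorname{Var}(u^*X)$. Hence
$$\operatorname{Var}(X_e|X_{m_e})\ge\frac{\operatorname{Var}(X'_e|X'_{\prec e})}{1+p}.\tag{11}$$

**Step 3: comparison of the determinants.** Consider the space
$$\mathcal Y:=\{y\in\mathbb R^N:\ y_i=0\text{ for }i\notin I,\ \ \Lambda_C(y)=0\text{ for all floating }C\}.$$
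There are $N-r$ floating components, so $\dim\mathcal Y\ge19r/20$. For $y\in\mathcal Y$, set
$$g(\bar x_i)=y_i,\qquad g(x_i)=-y_i,\qquad g(j)=-(H^*y)_j.\tag{12}$$
The sum of $g$ over a floating component $C$ equals $-\Lambda_C(y)=0$. By Step 1, $g$ comes from a vector $u$ supported in $U$, with $|u_e|\le(D+2)\sqrt N\|y\|$ for all $e$. The map $y\mapsto u$ is linear and injective. By (6) and (9),
$$\operatorname{Var}(u^*X)\le\frac{\|y\|^2}{\lambda^2}\left[1+\frac{pN(D+2)^2}{\lambda^2}\right]\le\frac{2\|y\|^2}{\lambda^2}\le\frac2{\lambda^2}\operatorname{Var}(u^*X').$$

Let $\Sigma_U$ and $\Sigma'_U$ be the principal submatrices indexed by $U$. By the Courant–Fischer theorem, at least $19r/20$ eigenvalues of $\Sigma_U^{-1}\Sigma'_U$ are at least $\lambda^2/2$. All the others are at least one. It follows that
$$\sum_{e\in U}d_e=\log\frac{|\Sigma'_U|}{|\Sigma_U|}\ge\frac{19r}{20}\log(\lambda^2/2).\tag{13}$$

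**Step 4: conclusion.** Assume that $|m|\le cp^2$. By the choice of $c$, we have $|m|\le\delta Nr/8$. Hence at most $r/4$ coordinates $e$ have more than $\delta N/2$ parents, and (11) applies to all the other coordinates in $U$. We keep only the corresponding terms in (1). Gathering (10), (11) and (13) gives
$$2\mathcal K(\Omega;\Omega_m)\ge\frac{19r}{20}\log\frac{\lambda^2}2-\frac r4\log(2\lambda^2)-p\log(1+p)\ge1.4\,r\beta\log p-2p\log p.$$
Since $r\ge\gamma p/36$ and $\beta\ge180/\gamma$, the right-hand side is at least $\gamma\beta p\log(p)/36$. ∎

### 6.5. Proof of Theorem 3.3

We keep the graph, the pointers and the acceptance rule, and we compute modulo two. Let $z_i,w_j$ be independent uniform bits. Set
$$\phi(j)=w_j,\qquad\phi(x_i)=z_i,\qquad\phi(\bar x_i)=z_i+(Hw)_i,$$
and $X_\ell=\phi(\ell)$, $X_{j\ell}=\phi(j)+\phi(\ell)$. Let $P$ be the law of $X$.

Suppose that the formula is satisfiable, and use the ordering of Section 6.3. The variables of the first two groups are a bijective linear image of $(z,w)$, so they are independent uniform bits. Every other variable is a sum of at most $2D+1$ earlier ones. Thus $P$ is exactly a Bayesian network with at most $k_0$ parents per node.

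Arguing as in Section 6.2, it only remains to prove that (P1), (P2) and $q(\pi)>r$ imply $b(P,\pi,cp^2)\ge cp$. Let $h$ denote the Shannon entropy. The analogue of (1) states that the divergence from $P$ to the model $m$ is
$$\sum_e\left[h(X_e|X_{m_e})-h(X_e|X_{\prec e})\right].$$

Define $X'$ by adding a new independent uniform bit to $\phi(\bar x_i)$ for each $i\in I$. Call $u\in\mathbb F_2^p$ a *relation* of $X$ if $u^*X=0$ almost surely. With $g$ and $y$ as in Step 1, this holds if and only if (12) holds. The relations of $X'$ are the relations of $X$ with $y_I=0$.

By (7), a relation of $X$ supported in $U$ satisfies $\Lambda_C(y)=0$ for all floating $C$. If it has at most $\delta N$ non-zero coordinates, it is also a relation of $X'$, by Lemma 6.4(b). Each marginal of $X$ or $X'$ is uniform on the subspace defined by its relations. Hence $X$ and $X'$ have the same marginal on any set of at most $\delta N$ coordinates in $U$. For $e\in U$ with $|m_e|+1\le\delta N$, we deduce
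$$h(X_e|X_{m_e})\ge h(X'_e|X'_{\prec e}).$$

The space $\mathcal Y$, now defined over $\mathbb F_2$, still has dimension at least $19r/20$. By the fact on flows, it yields a space of relations of $X$ supported in $U$, in which only zero is a relation of $X'$. Thus $h(X'_U)-h(X_U)\ge(19r/20)\log2$.

Each coordinate contributes at most $\log2$ to the chain rule expansion of this difference. As in Step 4, at most $r/4$ coordinates have to be removed. The divergence is therefore at least $0.7\,r\log2\ge cp$. ∎

### 6.6. Technical lemmas

*Proof of Lemma 6.1.* By a union bound over pairs of sets, (P1) fails with probability at most
$$2^{N+M}\exp\left[-\frac{Dr^2}{400M}\right]\le e^{-N}.$$

Let us turn to (P2). A ball of radius $B$ in $\mathcal G_0$ has at most $a:=7^B$ vertices. Fix a set $Y$ of size $s\ge1$ and reveal its $Ds$ pointers one at a time. Discard a pointer if its target is within distance $B$ of an earlier target. Given the past, this happens with probability at most $aDs/N$. The probability that some set of size $s$ needs more than $2s$ discards is thus at most
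$$\binom Ns\binom{Ds}{2s}\left(\frac{aDs}N\right)^{2s}\le\left(\frac{e^3a^2D^4s}{4N}\right)^s.$$
With $\delta:=(5e^3a^2D^4)^{-1}$, this is at most $20^{-s}$ for $s\le\delta N$. The sum over $s$ is at most $1/19$. ∎

*Proof of Lemma 6.4.* At most $5N/B\le r/2$ floating components have more than $B$ vertices. Let $\mathcal C$ be the family of floating components that contain a clause and have at most $B$ vertices. Since $q(\pi)>r$, we have $|\mathcal C|\ge r/2$.

Say that an index $i$ *touches* a component if that component contains $x_i$, $\bar x_i$, or the target of a pointer of $i$. We prune $\mathcal C$ as follows. As long as some index touches a member of $\mathcal C$ but has at most six pointers into members of $\mathcal C$, we remove all the members that it touches.

Each step removes at most eight components, and no index is used twice. Suppose that $\lceil r/20\rceil$ steps are performed. At least $r/2-8\lceil r/20\rceil\ge r/20$ components then remain. Each contains a clause, and none receives a pointer from the indices used so far. This contradicts (P1). Hence the pruning stops earlier, with $|\mathcal C|\ge r/20$.

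Let $I$ be the set of indices that touch the final family $\mathcal C$. By (P1), $|I|\ge N-r/20$. Each index in $I$ has at least seven pointers into members of $\mathcal C$. For $C\in\mathcal C$, the form $\Lambda_C$ depends only on $y_I$. We may therefore assume that the support $Y$ of $y$ is included in $I$, and work only with the members of $\mathcal C$.

(a) We follow the $l_1$ expansion argument of Berinde et al. [2]. Sort $Y$ by decreasing $|y_i|$, and list the pointers from $Y$ into members of $\mathcal C$ in this order. Give each pointer of $i$ the weight $|y_i|$. Call a pointer a *repeat* if an earlier pointer lands in the same component.

Members of $\mathcal C$ have diameter less than $B$ in $\mathcal G_0$. By (P2), the first $s$ indices of $Y$ thus have at most $2s$ repeats, for every $s$. Summation by parts shows that the repeats have total weight at most $2\|y\|_1$.

The pointers landing in $C$ contribute to $\Lambda_C(y)$ a sum whose absolute value is at least their total weight minus twice the weight of the repeats among them. The literal terms contribute at most $2\|y\|_1$ over all components. Therefore
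$$\sum_{C\in\mathcal C}|\Lambda_C(y)|\ge(7-4-2)\|y\|_1=\|y\|_1.$$

(b) Suppose that $Y$ is not empty. At least $7|Y|$ pointers go from $Y$ into members of $\mathcal C$, and at most $2|Y|$ of them are repeats. Hence at least $3|Y|$ members of $\mathcal C$ receive exactly one pointer from $Y$. At most $2|Y|$ of these contain a literal with index in $Y$. Any of the others satisfies $\Lambda_C(y)=1$, which is a contradiction. ∎

## 7. Proof of the risk upper bound

*Proof of Theorem 4.1.* Set $h:=k+1$, so that $h\le\Delta$ and $\binom ph\le e^\Delta$. Let $\rho$ be the supremum of $u^*\Sigma u/u^*\widehat\Sigma u$ over the non-zero vectors $u$ with at most $h$ non-zero coordinates.

Optimizing (2) along the ray through $\widehat\Omega_k$ gives $\operatorname{tr}(\widehat\Sigma\widehat\Omega_k)=p$. Since $\widehat\Omega_k\in\mathcal F_k$, it follows that $\operatorname{tr}(\Sigma\widehat\Omega_k)\le\rho p$. For any fixed $\Omega'\in\mathcal U(k,p)$, the definition of $\widehat\Omega_k$ yields
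$$\begin{aligned}2\mathcal K(\Omega;\widehat\Omega_k)-2\mathcal K(\Omega;\Omega')&\le\operatorname{tr}\big[(\Sigma-\widehat\Sigma)(\widehat\Omega_k-\Omega')\big]\\&\le(\rho-1)p+\operatorname{tr}\big[(\widehat\Sigma-\Sigma)\Omega'\big].\end{aligned}$$
The last term is centered. It remains to prove that $\mathbb E(\rho-1)_+\le L\sqrt{\Delta/n}$.

For a set $A$ of size $h$, the $n\times h$ matrix $Z_A:=\mathbf X_A\Sigma_A^{-1/2}$ has independent standard normal entries. If $s_A$ denotes its smallest singular value, then $\rho^{-1/2}=\min_As_A/\sqrt n$. By [13, Theorem II.13], $\mathbb P[s_A\le\sqrt n-\sqrt h-t]\le e^{-t^2/2}$ for any $t>0$. A union bound and the condition $n\ge64\Delta$ give
$$\mathbb E(1-\rho^{-1/2})_+\le L\sqrt{\Delta/n}\qquad\text{and}\qquad\mathbb P[\rho>4]\le e^{-n/64}.$$
On the event $\{\rho\le4\}$, we have $(\rho-1)_+\le6(1-\rho^{-1/2})_+$, which gives the required bound for this part of the expectation.

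To handle the complementary event, we use $\rho\le n\max_A\operatorname{tr}[(Z_A^*Z_A)^{-1}]$. Each diagonal entry of $(Z_A^*Z_A)^{-1}$ is the inverse of a $\chi^2$ variable with $n-h+1$ degrees of freedom, and there are at most $e^{2\Delta}$ such entries in all. Take $v:=\lfloor n/4\rfloor$. By the formula for inverse $\chi^2$ moments [23, Lemma 2.1], the $v$-th moment of each entry is at most $(4/n)^v$. Hence
$$(\mathbb E\rho^2)^{1/2}\le(\mathbb E\rho^v)^{1/v}\le4he^{2\Delta/v}\le Lh.$$
By the Cauchy–Schwarz inequality, $\mathbb E[\rho\mathbf 1_{\rho>4}]\le Lhe^{-n/128}\le L\sqrt{\Delta/n}$. ∎

## References

[1] Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41**, 1704–1721.

[2] Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H., and Strauss, M. J. (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Proc. 46th Allerton Conference*.

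[3] Bhattacharyya, A., Choo, D., Gayen, S., and Myrisiotis, D. (2025). Learnability of parameter-bounded Bayes nets. In *Proc. AAAI*.

[4] Bhattacharyya, A., Gayen, S., George John, P., Sen, S., and Vinodchandran, N. V. (2024). Distribution learning meets graph structure sampling. arXiv:2405.07914.

[5] Bhattacharyya, A., Gayen, S., Price, E., and Vinodchandran, N. V. (2020). Near-optimal learning of tree-structured distributions by Chow-Liu. arXiv:2011.04144.

[6] Boman, E. G., Chen, D., Parekh, O., and Toledo, S. (2005). On factor width and symmetric H-matrices. *Linear Algebra Appl.* **405**, 239–248.

[7] Cao, Y. and Sandeep, R. B. (2016). Minimum fill-in: inapproximability and almost tight lower bounds. arXiv:1606.08141.

[8] Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from Data*. Springer, 121–130.

[9] Chickering, D. M., Heckerman, D., and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *J. Mach. Learn. Res.* **5**, 1287–1330.

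[10] Chow, C. K. and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory* **14**, 462–467.

[11] Dasgupta, S. (1999). Learning polytrees. In *Proc. UAI*, 134–141.

[12] Daskalakis, C., Kandiros, V., and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. In *Proc. ICML*.

[13] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland, 317–366.

[14] Feige, U. (1998). A threshold of ln n for approximating set cover. *J. ACM* **45**, 634–652.

[15] Kalisch, M. and Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *J. Mach. Learn. Res.* **8**, 613–636.

[16] Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat* **7**, e183.

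[17] Richardson, T. J. and Urbanke, R. L. (2001). Efficient encoding of low-density parity-check codes. *IEEE Trans. Inf. Theory* **47**, 638–656.

[18] Silander, T. and Myllymäki, P. (2006). A simple approach for finding the globally optimal Bayesian network structure. In *Proc. UAI*.

[19] Soloff, J. A., Guntuboyina, A., and Jordan, M. I. (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.

[20] Vandenberghe, L., Boyd, S., and Wu, S.-P. (1998). Determinant maximization with linear matrix inequality constraints. *SIAM J. Matrix Anal. Appl.* **19**, 499–533.

[21] van de Geer, S. and Bühlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Ann. Statist.* **41**, 536–567.

[22] Verzelen, N. (2010). Adaptive estimation of covariance matrices via Cholesky decomposition. *Electron. J. Stat.* **4**, 1113–1150. arXiv:1010.1445.

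[23] Verzelen, N. (2010). Technical appendix to "Adaptive estimation of covariance matrices via Cholesky decomposition".
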